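# Aligning One Perturbation with Many Gradients: Sharp Bounds for Two-Point Estimators via Isotropic Plank Theorems

Claude

*Autonomous unpublished manuscript*

## Abstract

A directionally aligned perturbation (DAP) is an isotropic random vector whose squared projection on one prescribed gradient direction always equals one. We ask how much of this property survives when a single perturbation must serve $m$ gradients. We prove that, in every dimension $d\ge2$, the best almost-sure lower bound on all $m\ge2$ squared projections has worst-case value exactly $1-\cos(\pi/m)$. The proof strengthens the zone theorem conjectured by Fejes Tóth and proved by Jiang and Polyanskii. We then remove the dependence on $m$. If the Gram matrix of the normalized gradients has norm $K$, the best guarantee is at least $1/K^2$, and $1/(8K^2)$ is possible with a perturbation of fixed length. The bound $1/K^2$ is tight to first order along a sequence $K\to1$, and within a factor $\pi^2/8$ whenever $2K$ is an integer. Finally, we show that repeating a mean-preserving version of the DAP projection reaches alignment of order $1/K^2$ in at most $3Km$ expected steps.

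## 1 Introduction

Zeroth-order methods often reuse one random perturbation for several losses, such as the samples of a minibatch or the objectives of clients who share a seed. For losses $f_1,\dots,f_m$ on $\mathbb R^d$, the two-point estimators are

$$\hat\nabla f_i(x;v)=\frac1\mu\,[f_i(x+\mu v)-f_i(x)]\,v. \tag{1}$$

Ma & Huang (2025) call $v$ *$\delta$-unbiased* if $\mathbb E vv^\top=\delta I$. We rescale to $\delta=1$ and say *isotropic*. Write $g_i=\nabla f_i(x)\neq0$ and $a_i=g_i/\|g_i\|$. As $\mu\to0$,

$$\frac{\langle\hat\nabla f_i(x;v),g_i\rangle}{\|g_i\|^2}\longrightarrow(a_i^\top v)^2 .$$

Thus $(a_i^\top v)^2$ is the first-order progress made by the $i$-th estimator, relative to a gradient step. Isotropy fixes its mean at one. For a single gradient, the DAPs of Ma & Huang make it equal to one on every draw.

This does not extend to three gradients. If three unit vectors meet at $120^\circ$, their projections sum to zero and cannot all be $\pm1$. Gaussian perturbations give no positive guarantee, and their smallest squared projection is typically of order $m^{-2}$ even for orthogonal gradients.

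> *Q1: How much alignment can one isotropic perturbation guarantee to each of $m$ arbitrary gradients, on every draw?*

**Contribution 1**: The answer is exactly $1-\cos(\pi/m)$. Combining known plank theorems with convex duality gives $\sin^2(\pi/2m)$, which is half of this value. We close the gap with a new covering inequality on the sphere that accounts for the orientations of the covering zones as well as their widths.

The worst case crowds all gradients into a plane. Gradients in high dimension may be much better spread.

> *Q2: Can a guarantee hold independently of both the number of gradients and the dimension?*

**Contribution 2**: With $K=\|\sum_i a_ia_i^\top\|$, the best guarantee is at least $1/K^2$, and this is nearly sharp. At the cost of a factor $8$, the perturbation can also have fixed length, which is the other condition studied by Ma & Huang.

**Contribution 3**: We give an efficient sampler. It repeatedly selects a poorly aligned gradient and applies the DAP projection with a biased sign. A repair can undo earlier repairs, but each gradient is repaired at most $3K$ times on average.

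### 1.1 Paper Structure

Section 2 states the two alignment theorems. Section 3 derives a descent guarantee, Section 4 presents the sampler, and Section 5 gives extremal examples. Related work, the remaining proofs and limitations are in the appendix.

## 2 The Optimal Simultaneous Alignment

Throughout, $d\ge2$ and $a_1,\dots,a_m\in\mathbb R^d$ are unit vectors. Matrix norms are operator norms, so $1\le K\le m$.

**Definition 2.1** (Simultaneous alignment). *Let $\gamma(a_1,\dots,a_m)$ be the supremum of the numbers $t$ for which some isotropic $v$ satisfies $\min_i(a_i^\top v)^2\ge t$ almost surely.*

Always $\gamma\le1$. A perturbation achieves $t=1$ exactly when it is a DAP for every $a_i$.

**Theorem 2.2.** *For all $m\ge2$ and $d\ge2$,*

$$\min_{a_1,\dots,a_m}\gamma(a_1,\dots,a_m)=1-\cos\frac\pi m .$$

*Moreover, for any $a_1,\dots,a_m$ and any $Q\succ0$ with two largest eigenvalues $\lambda_1\ge\lambda_2$, there is $v\in\mathbb R^d$ with*

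$$v^\top Qv\le\lambda_1+\lambda_2,\qquad \min_i(a_i^\top v)^2\ge1-\cos\frac\pi m. \tag{2}$$

*Remark.* For $Q=I$, statement (2) is the zone theorem for zones of equal width. Applying that theorem after a linear change of variables gives (2) with $2\lambda_1$ in place of $\lambda_1+\lambda_2$. The improvement matters because isotropy requires the bound $\operatorname{tr}Q$.

*Proof.* Appendix B.1 proves (2) and deduces the lower bound on $\gamma$. The matching example is Proposition 5.1(a). □

The next theorem also allows a different target for each gradient.

**Theorem 2.3.** *Suppose $w_i>0$ and $\sum_iw_ia_ia_i^\top\preceq I$.*

*(a) For every $\theta\in(0,1)$ there is an isotropic $v$ such that, almost surely,*

$$|a_i^\top v|\ge\theta w_i\ \text{ for all } i,\qquad \|v\|\le\sqrt d\,\Big(1+\frac{\theta}{\sqrt{1-\theta^2}}\Big).$$

*(b) There is an isotropic $v$ such that, almost surely, $\|v\|^2=d$ and $(a_i^\top v)^2\ge w_i^2/8$ for all $i$.*

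*In particular, taking $w_i=1/K$ gives $\gamma(a_1,\dots,a_m)\ge1/K^2$.*

*Proof.* See Appendix B.2. By duality it suffices to treat one quadratic form at a time. We apply Bang's sign argument in a metric built from the square root of that form. □

**On the Variance of the Estimator** In part (b), $\mathbb E(z^\top v)^2\|v\|^2=d$ for every unit vector $z$. No isotropic perturbation has a smaller worst case over $z$, since summing over an orthonormal basis gives $\mathbb E\|v\|^4\ge d^2$. Simultaneous alignment therefore costs nothing in worst-case asymptotic variance.

We use minimum variance only in this worst-case sense. The pointwise lower bound in Theorem 2.2 of Ma & Huang can fail for an individual direction. In $\mathbb R^2$, take $v=\pm e_1/\sqrt p$ with probability $p>1/2$, and $v=\pm e_2/\sqrt{1-p}$ otherwise. The value at $z=e_1$ is then $1/p<2$.

## 3 Descent with Simultaneously Aligned Perturbations

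A projection bounded away from zero cannot be overwhelmed by small evaluation errors.

**Corollary 3.1.** *Suppose each $f_i$ has an $L$-Lipschitz gradient, and each function value in (1) has an arbitrary error of size at most $\nu$. Let $v$ be given by Theorem 2.3(b) with $w_i=1/K$. If*

$$\frac{L\mu d}{2}+\frac{2\nu}{\mu}\le\frac{\min_i\|g_i\|}{6K},$$

*then almost surely, for all $i$,*

$$f_i\Big(x-\frac1{Ld}\hat\nabla f_i(x;v)\Big)\le f_i(x)-\frac{3\|g_i\|^2}{64K^2Ld}.$$

*Proof.* The observed difference quotient is within $L\mu d/2+2\nu/\mu\le|g_i^\top v|/2$ of $g_i^\top v$. It therefore equals $r\,g_i^\top v$ for some $r\in[1/2,3/2]$. By smoothness, the decrease is at least $(r-r^2/2)(g_i^\top v)^2/(Ld)$. Now use $r-r^2/2\ge3/8$ and $(g_i^\top v)^2\ge\|g_i\|^2/(8K^2)$. □

## 4 Sampling Simultaneously Aligned Perturbations

### 4.1 Repeated Random Projection

Ma & Huang sample a DAP by projecting onto one of two parallel hyperplanes, chosen with a fair coin. We bias the coin so that the projection preserves the mean, and then iterate.

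**Algorithm 1: Repeated projection**

**Input:** a starting point $y$ and a threshold $c>0$.

1. Set $v=y$ and $\tau_1=\dots=\tau_m=0$.
2. While some $i$ has $|a_i^\top v|<c$, take the least such $i$ and put $t=a_i^\top v$.
   - Draw $\xi=\pm1$ with probabilities $\frac12\pm\frac t{4c}$.
   - Update $v\leftarrow v+(2c\xi-t)a_i$ and $\tau_i\leftarrow\tau_i+4c^2-t^2$.

**Output:** $v$ and $\tau_1,\dots,\tau_m$.

**Proposition 4.1.** *Put $h=3Kc$. From any starting point, Algorithm 1 selects each index at most $3K$ times in expectation. Its displacement $X=v-y$ satisfies:*

*(a) $\mathbb EX=0$ and $\mathbb EXX^\top=\sum_i(\mathbb E\tau_i)a_ia_i^\top\preceq h^2I$;*

*(b) $\mathbb E\tau_i^k\le k!\,(h^2/K)^k$ for all integers $k\ge1$;*

*(c) $\mathbb P(|z^\top X|>3hk)\le4^{-k}$ for all unit $z$ and integers $k\ge1$.*

*Proof.* See Appendix C.1. □

### 4.2 Restoring Isotropy

Starting from an isotropic $y$ gives $I\preceq\mathbb Evv^\top\preceq(1+h^2)I$. Over repeated calls, the variance added by repairs can be deducted from later starting points.

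**Algorithm 2: Sampling with variance correction**

Set $c=1/(6K)$ and $B_1=\dots=B_m=0$. In each round $t$:

1. Put $P_i=\min\{B_i,1/K\}$ and draw $y\sim\mathcal N(0,I-\sum_iP_ia_ia_i^\top)$.
2. Run Algorithm 1 from $y$ and output the result $v_t$.
3. Update $B_i\leftarrow B_i-P_i+\tau_i$.

**Proposition 4.2.** *Every output satisfies $\min_i(a_i^\top v_t)^2\ge1/(36K^2)$, and for every $T\ge1$,*

$$I\preceq\frac1T\sum_{t=1}^T\mathbb Ev_tv_t^\top\preceq\Big(1+\frac1T\Big)I .$$

*Proof.* See Appendix C.2. □

Algorithm 1 also yields a two-sided existence result with exact isotropy, fixed length and light tails.

**Corollary 4.3.** *There is an absolute constant $C$ such that any $a_1,\dots,a_m$ admit an isotropic $v$ with, almost surely,*

$$\|v\|^2=d,\qquad \frac1{60K}\le|a_i^\top v|\le C\log(2m)\ \text{ for all }i,$$

*and with $\mathbb E\exp(|z^\top v|/C)\le C$ for every unit $z$.*

*Proof.* See Appendix C.3. □

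The tail bound makes alignment robust to estimated directions. If a true direction $\tilde a$ satisfies $\|\tilde a-a_i\|\le\epsilon$, then $|\tilde a^\top v|\ge1/(120K)$ except with probability $C\exp(-1/(120CK\epsilon))$. This bound does not involve $d$.

## 5 Extremal Examples

**Proposition 5.1.**

*(a) For unit normals to $m\ge2$ equally spaced lines in a plane, $K=m/2$ and*

$$\gamma\le1-\cos\frac\pi m\le\frac{\pi^2}{8K^2}.$$

*(b) For the $d+1$ vertices of a regular simplex inscribed in the unit sphere, with $d$ even, $K=1+1/d$ and*

$$\gamma\le\frac1{2K-1}=\frac1{K^2-(K-1)^2}.$$

*Proof.* (a) Let $P$ be the projection onto the plane, so that $\sum_ia_ia_i^\top=(m/2)P$. Every $v$ satisfies $\min_i|a_i^\top v|\le\|Pv\|\sin(\pi/2m)$. Square this and use $\mathbb E\|Pv\|^2=2$.

(b) Here $\sum_ia_ia_i^\top=(m/d)I$ with $m=d+1$, and the numbers $x_i=a_i^\top v$ sum to zero. Suppose all $|x_i|\ge c>0$. Some $p\ge d/2+1$ of them share a sign, and the remaining $m-p$ have absolute sum at least $pc$. Hence

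$$\sum_ix_i^2\ge pc^2+\frac{p^2c^2}{m-p}\ge mc^2\,\frac{d+2}{d}.$$

The left side has mean $m$, so $c^2\le d/(d+2)=1/(2K-1)$. □

Placing copies of either example in orthogonal subspaces preserves $K$ and the upper bound while making $m$ and $d$ arbitrarily large.

## 6 Conclusion

Exact directional alignment is always possible for two gradients and can fail for three. For $m$ gradients the optimal worst-case guarantee is $1-\cos(\pi/m)$. Under a spectral bound $K$ it is of order $K^{-2}$, regardless of $m$ and $d$. That order is compatible with minimum worst-case variance and is reached by repeated DAP projections.

# Appendix

## A Related Works

**Exact Alignment** Ma & Huang (2025) treat one direction. For several directions, exact alignment amounts to their Gram matrix being the second-moment matrix of a random sign vector, that is, to membership in the cut polytope. Avis et al. (2026) and arXiv:2612.47577 study how often correlation matrices have this property. Our bounds apply to every configuration, including those outside that polytope.

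**Plank Theorems** The sign maximization in Appendix B.2 is due to Bang (1951). Ball (1991) and Nazarov (1997) extended its reach by adapting it to the geometry of the problem. Jiang & Polyanskii (2017) proved the zone theorem and its consequence for caps, both of which we use. Ortega-Moreno (2021) gave another proof for equal widths, and Glazyrin et al. (2023) extended the theorem to spherical segments. These results produce one point outside a union of planks. We need a distribution of such points with a prescribed second moment.

The closest result in spirit is that of Ball & Prodromou (2009), who obtain a measure with large second moment inside the intersection of the planks of a tight frame. Theorem 2.3 concerns the nonconvex region outside all the planks.

**Resampling** Repairing one violated constraint at a time follows the pattern of Moser & Tardos (2010). Our analysis needs no sparse dependency graph. It uses a discrete form of Tanaka's formula, followed by the standard arguments behind Kac's moment bound and the John–Nirenberg inequality. The update in Algorithm 2 is Lindley's queueing recursion.

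## B Derivation of the Alignment Bounds

### B.1 Proof of Theorem 2.2

Since $\lambda_1+\lambda_2\le\operatorname{tr}Q$, Lemma B.1 and Proposition 5.1(a) reduce the theorem to (2).

**The case $m=2$.** Write $a_{1,2}=\cos\psi\,b_+\pm\sin\psi\,b_-$ with $b_\pm$ orthonormal. Take $v=b_+/\cos\psi$ with probability $\cos^2\psi$ and $v=b_-/\sin\psi$ with probability $\sin^2\psi$, omitting any atom of probability zero. Both squared projections equal one, and $\mathbb Evv^\top$ is a projection of rank at most two. Thus $\mathbb Ev^\top Qv\le\lambda_1+\lambda_2$, and some outcome satisfies (2).

**The case $m\ge3$.** Rescale so that $\lambda_1=1+\beta$ and $\lambda_2=1-\beta$ with $0\le\beta<1$. For a unit top eigenvector $e$,

$$Q\preceq H:=(1-\beta)I+2\beta ee^\top.$$

It suffices to find $v$ with $v^\top Hv=1$ and $\min_i|a_i^\top v|\ge\sin(\pi/2m)$, because $\sqrt2\,v$ then satisfies (2).

Suppose no such $v$ exists. By compactness, there is $0<\alpha<\pi/(2m)$ such that the sets $\{|a_i^\top v|\le\sin\alpha\}$ cover $\{v^\top Hv=1\}$. Put

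$$u=H^{1/2}v,\qquad n_i=\pm\frac{H^{-1/2}a_i}{\|H^{-1/2}a_i\|},$$

with the sign chosen so that $n_i^\top e=\sin D_i$ for some $D_i\in[0,\pi/2]$. Then $|a_i^\top v|=|n_i^\top u|/\|H^{1/2}n_i\|$. So the unit sphere is covered by the zones $\{|n_i^\top u|\le\sin\omega_i\}$, where

$$\sin^2\omega_i=\sin^2\alpha\,(1-\beta\cos2D_i). \tag{3}$$

Since $\alpha<\pi/6$, we have $\omega_i<\pi/4$ and $\kappa:=\beta/(2\cos^2\alpha)\in[0,1]$.

Write $A=2\alpha$ and $\varphi_i=2\omega_i$. Equation (3) gives

$$\kappa\cos2D_i=\frac{\cos\varphi_i-\cos A}{\sin^2A}.$$

Therefore

$$\varphi_i+\kappa\sin\varphi_i\cos2D_i=A+\int_A^{\varphi_i}\Big(1-\frac{\sin\varphi_i\sin t}{\sin^2A}\Big)dt\overset{(i)}{\le}A.$$

Here (i) holds because sine increases on $[0,\pi/2]$: the integrand is nonpositive if $\varphi_i\ge A$ and nonnegative if $\varphi_i\le A$. Summing over $i$ and applying Lemma B.3 gives $\pi\le mA<\pi$, a contradiction. □

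### B.2 Proof of Theorem 2.3

**Part (a).** Let $F$ be the compact set of vectors satisfying the stated inequalities. We must show $I\in\operatorname{conv}\{vv^\top:v\in F\}$. By separation, it suffices to find, for each symmetric $Q$, some $v\in F$ with $v^\top Qv\le\operatorname{tr}Q$.

Split $Q=Q_+-Q_-$ into its positive and negative parts, and define

$$R=\Big(\theta^2\frac{Q_+}{\operatorname{tr}Q_+}+(1-\theta^2)\frac Id\Big)^{1/2},$$

omitting the first term if $Q_+=0$. Then $R\succ0$ and $\operatorname{tr}R^2\le1$. If $Q_-\ne0$, let $e$ be a unit top eigenvector of $Q_-$ and set $y=\sqrt d\,e$. Otherwise set $y=0$. Put

$$b_i=\frac{\theta w_i}{a_i^\top R^{-1}a_i},\qquad x=R^{-1}\sum_i\varepsilon_ib_ia_i,\qquad v=y+x,$$

where the signs $\varepsilon_i\in\{\pm1\}$ maximize $v^\top Rv$.

*Alignment.* Flipping $\varepsilon_i$ changes $v^\top Rv$ by $-4\varepsilon_ib_ia_i^\top v+4b_i^2a_i^\top R^{-1}a_i$. This is nonpositive, so $\varepsilon_ia_i^\top v\ge\theta w_i$.

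*Length and the positive part.* We have

$$\|Rx\|^2\overset{(i)}{\le}\sum_i\frac{b_i^2}{w_i}\overset{(ii)}{\le}\theta^2\sum_iw_i\,a_i^\top R^2a_i\le\theta^2\operatorname{tr}R^2\le\theta^2.$$

Step (i) holds because the matrix with columns $\sqrt{w_i}\,a_i$ has norm at most one. Step (ii) uses $(a^\top R^{-1}a)^{-2}\le(a^\top Ra)^2\le a^\top R^2a$ for unit $a$.

By the definition of $R$, it follows that $\|x\|^2\le d\theta^2/(1-\theta^2)$, so $v\in F$. It also follows that $x^\top Q_+x\le\operatorname{tr}Q_+$. Since $Q_+y=0$, we get $v^\top Q_+v\le\operatorname{tr}Q_+$.

*The negative part.* Suppose $Q_-\ne0$. Flipping all signs shows $y^\top Rx\ge0$. As $e$ is an eigenvector of $R$, we obtain $e^\top x\ge0$, and so $e^\top v\ge\sqrt d$. Hence $v^\top Q_-v\ge d\|Q_-\|\ge\operatorname{tr}Q_-$.

Subtracting gives $v^\top Qv\le\operatorname{tr}Q$.

**Part (b).** Take $\theta=1/\sqrt2$ in (a), so that $0<\|v\|\le2\sqrt d$. Reweight the law by $\|v\|^2/d$, which has mean one, and replace $v$ by $\sqrt d\,v/\|v\|$. The second moment is unchanged, and each projection shrinks by a factor of at most two. □

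### B.3 Supporting Lemmas

**Lemma B.1.** *Suppose that for every $Q\succ0$ some $v$ satisfies $\min_i|a_i^\top v|\ge c$ and $v^\top Qv\le\operatorname{tr}Q$. Then $\gamma\ge c^2$.*

*Proof.* Fix $\theta\in(0,1)$. Let $\mathcal C$ be the sum of the positive semidefinite cone and $\operatorname{conv}\{vv^\top:\min_i|a_i^\top v|\ge c\}$. If $\theta^{-2}I\notin\mathcal C$, separation gives $Q\ne0$ with $\operatorname{tr}(QM)\ge\theta^{-2}\operatorname{tr}Q$ for all $M\in\mathcal C$. Necessarily $Q\succeq0$. The hypothesis applied to $Q+\epsilon I$ contradicts this for small $\epsilon$.

So $\theta^{-2}I\in\mathcal C$. After multiplying the corresponding vectors by $\theta^2$, we obtain a law with $\min_i|a_i^\top v|\ge\theta^2c$ and second moment $M\preceq\theta^2I$.

Put $N_p=I-(1-p)M\succ0$. Choose an orthonormal basis $o_1,\dots,o_d$ with $a_i^\top N_0^{1/2}o_j\ne0$ for all $i,j$. With probability $p$, replace $v$ by $\sqrt{d/p}\,N_p^{1/2}o_j$ for a uniform index $j$. The resulting law is isotropic. All projections of the new atoms diverge as $p\to0$, so the lower bound is preserved for small $p$. Let $\theta\to1$. □

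A *zone* with unit normal $n$ and half-width $\omega\in[0,\pi/2]$ is the set $\{u\in S^{d-1}:|n^\top u|\le\sin\omega\}$.

**Lemma B.2** (Jiang & Polyanskii, 2017). *If finitely many zones cover $S^{d-1}$, then $\sum_i2\omega_i\ge\pi$. If they cover an open cap of angular radius $r\le\pi/2$, then $\sum_i2\omega_i\ge2r$.*

The second statement follows from the first: the zones also cover the opposite cap, and one further zone of half-width $\pi/2-r$ covers the rest.

The next lemma is our refinement.

**Lemma B.3.** *Let zones $Z_i$ with normals $n_i$ and half-widths $\omega_i<\pi/2$ cover $S^{d-1}$. Fix a unit vector $e$ and write $|n_i^\top e|=\sin D_i$ with $D_i\in[0,\pi/2]$. Then for every $\kappa\in[0,1]$,*

$$\sum_i\big(2\omega_i+\kappa\sin2\omega_i\cos2D_i\big)\ge\pi.$$

*Proof.* Orient the normals so that $n_i^\top e\ge0$. Define

$$I_i=[\ell_i,r_i]=[D_i-\omega_i,\;D_i+\omega_i],\qquad J_R=[-R,R]+\pi\mathbb Z.$$

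We first prove that

$$\sum_i|I_i\cap J_R|\ge2R\qquad\text{for }0<R<\pi/2. \tag{4}$$

Let $B(e,s)$ be the open cap of angular radius $s$ about $e$. The function $u\mapsto\arcsin(n_i^\top u)$ is $1$-Lipschitz in angular distance and equals $D_i$ at $e$. So $Z_i$ misses $B(e,s)$ whenever $s\le\ell_i$.

Call $i$ *inner* if $r_i\le R$, and *crossing* if $\ell_i<R<r_i$. All other zones miss $B(e,R)$. Inner intervals lie in $[-R,R]$, because $\ell_i\ge-r_i$. Let $W$ be their total length. If no index is crossing, Lemma B.2 gives $W\ge2R$, and (4) holds.

Otherwise, choose a crossing index $j$ with smallest $\ell_j$. If $\ell_j\le-R$, then $I_j$ alone proves (4), so assume $\ell_j>-R$. Let $s$ be the smallest left endpoint among the other crossing intervals, with $s=R$ if there are none. Thus $\ell_j\le s\le R$. The crossing intervals contribute to (4) at least

$$(R-\ell_j)+(r_j-\pi+R)_++(R-s), \tag{5}$$

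where the middle term is the length of $I_j\cap[\pi-R,\pi+R]$.

Put $p=\max\{-s,\,r_j-\pi\}$. We claim that

$$W\ge\ell_j-p. \tag{6}$$

This is trivial unless $p<\ell_j$. In that case, parametrize a great circle by arc length so that $u(0)=e$ and $u(D_j-\pi/2)=n_j$. To a parameter interval associate the open cap having that arc as a diameter. Nested intervals give nested caps, by the triangle inequality. In particular:

- the interval $(-s,s)$ gives $B(e,s)$, which misses every non-inner zone other than $Z_j$;
- the interval $(r_j-\pi,\ell_j)$ gives $\{n_j^\top u>\sin\omega_j\}$, which misses $Z_j$.

The interval $(p,\ell_j)$ lies in both. Its cap is therefore covered by inner zones, and Lemma B.2 gives (6).

Adding (5) and (6), the left side of (4) is at least

$$2R+(r_j-\pi+R)_+-(s+p).$$

Since $s+p=(r_j-\pi+s)_+$ and $s\le R$, this proves (4).

Finally, for every real $t$,

$$1+\kappa\cos2t=(1-\kappa)+\int_0^{\pi/2}2\kappa\sin(2R)\,\mathbf 1\{t\in J_R\}\,dR.$$

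Integrate over each $I_i$ and sum. The left side becomes the sum in the lemma. By Lemma B.2 and (4), the right side is at least

$$(1-\kappa)\pi+\int_0^{\pi/2}4\kappa R\sin(2R)\,dR=\pi. \qquad\square$$

## C Analysis of the Sampler

### C.1 Proof of Proposition 4.1

Let $v_n$ be the state after $n$ steps, frozen upon termination, and let $\tau_{i,n}$ be the corresponding counters. A step at index $i$ has conditional mean zero, conditional covariance $(4c^2-t^2)a_ia_i^\top$, and length less than $3c$. So $v_n$ is a martingale, and

$$M_n:=\mathbb E(v_n-y)(v_n-y)^\top=\sum_i(\mathbb E\tau_{i,n})a_ia_i^\top.$$

Put $\sigma_n=\|M_n\|^{1/2}$, which is finite.

A step at $i$ increases $|a_i^\top v|$ by exactly $2c-|t|>c$. Let $G_{i,n}$ be the sum of these gains. Steps at other indices do not decrease $|a_i^\top v|$ in conditional expectation, by convexity. Hence

$$\mathbb EG_{i,n}\le\mathbb E|a_i^\top v_n|-|a_i^\top y|\le\sigma_n.$$

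Since $4c^2-t^2\le3c(2c-|t|)$, we have $\mathbb E\tau_{i,n}\le3c\sigma_n$. Substituting into the formula for $M_n$ gives $\sigma_n^2\le3Kc\,\sigma_n$, that is, $\sigma_n\le h$.

It follows that index $i$ is selected at most $h/c=3K$ times in expectation, and that $\mathbb E\tau_i\le h^2/K$. The algorithm thus terminates almost surely. Convergence of the martingale in $L^2$ proves (a).

For (b), write $\tau_i=\sum_n\Delta_n$, where $\Delta_n\ge0$ is a function of the state $v_n$. Then

$$\tau_i^k\le k\sum_n\Delta_n\Big(\sum_{j\ge n}\Delta_j\Big)^{k-1}.$$

The first-moment bound holds from every starting point, so the Markov property and induction on $k$ give (b).

For (c), Doob's inequality shows that, from any starting point, $|z^\top(v_n-y)|$ ever reaches $2h$ with probability at most $1/4$. At the first such time it is at most $2h+3c\le3h$. Apply the strong Markov property $k$ times. □

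### C.2 Proof of Proposition 4.2

The alignment bound is the stopping condition. The covariance in Step 1 is positive semidefinite because $P_i\le1/K$. By Proposition 4.1(a), the second moments telescope:

$$\sum_{t=1}^T\mathbb Ev_tv_t^\top=TI+\sum_i(\mathbb EB_i)a_ia_i^\top,$$

where $B_i\ge0$ is its value after round $T$. It remains to show $\mathbb EB_i\le1/K$.

The variable $U=KB_i$ is updated by $U'=(U-1)_++K\tau_i$. Here $h=1/2$, so Proposition 4.1(b) bounds the conditional mean of $e^{K\tau_i}$ by $4/3$. If $\mathbb Ee^U\le e$, then

$$\mathbb Ee^{U'}\le\tfrac43\big(1+e^{-1}\mathbb Ee^U\big)\le\tfrac83<e.$$

Induction from $U=0$ and Jensen's inequality give $\mathbb EU\le1$. □

### C.3 Proof of Corollary 4.3

The laws satisfying all the requirements other than isotropy form a convex, weakly compact set. Their second moments have trace $d$. By separation, it suffices to find, for each nonzero traceless symmetric $Q$, one such law with $\mathbb Ev^\top Qv\le0$.

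Normalize $\operatorname{tr}Q_+=\operatorname{tr}Q_-=1$. In an eigenbasis of $Q$, let $y$ have independent symmetric coordinates, equal to $\pm2$ for negative eigenvalues and $\pm1$ otherwise. Then

$$\|Q_+^{1/2}y\|=1,\qquad\|Q_-^{1/2}y\|=2,\qquad\sqrt d\le\|y\|\le2\sqrt d.$$

Run Algorithm 1 with $c=1/(24K)$, so that $h=1/8$, and write $v=y+X$. By Proposition 4.1(a) and Markov's inequality,

$$X^\top(Q_++Q_-+I/d)X\le\tfrac14$$

with probability at least $13/16$. On this event,

$$\|Q_+^{1/2}v\|\le\tfrac32\le\|Q_-^{1/2}v\|,\qquad \tfrac12\le\|v\|/\sqrt d\le\tfrac52,$$

and in particular $v^\top Qv\le0$.

Hoeffding's inequality for $y$ and Proposition 4.1(c) give $\mathbb E\exp(|z^\top v|/C_1)\le C_1$ for all unit $z$, with $C_1$ absolute. A union bound then gives $\max_i|a_i^\top v|\le C_2\log(2m)$ with probability at least $3/4$.

Condition on both events, which together have probability above $1/2$, and rescale $v$ to length $\sqrt d$. The scaling factor lies in $[2/5,2]$, so the resulting law has all the required properties. □

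## D Limitations

Like the original DAP, our constructions require the directions $a_i$ or estimates of them. For losses of the form $\ell_i(a_i^\top x)$ they are known in advance, but in general they are costly to obtain. The results control every draw and do not improve the expected convergence rate of SGD. We report no experiments.

The sharp constants are suprema established by existence proofs. The efficient sampler has a smaller constant and is isotropic only up to the error in Proposition 4.2. We have not determined the exact worst case as a function of $K$, nor whether the logarithm in Corollary 4.3 can be replaced by a function of $K$ alone.
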